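# The Minimax Regret of Spatiotemporal Covariance Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal covariance neural networks (STVNNs) forecast a multivariate time series by convolving it over its own covariance graph. On a stream, both the graph and the filters must be learned while predicting, yet existing guarantees only bound output perturbations under stationarity. We determine how well any online method can compete with the best STVNN built on the covariance of the entire stream. For arbitrary bounded streams of length $n$, filter order $K$, and covariance CUSUM statistic $Z$, the minimax regret in high dimension is

$$\min\{K^{2/3},\,n^{1/5}\}+Z$$

up to logarithmic factors. The upper bound holds for every fixed architecture with Lipschitz activations and is polylogarithmic in the number of series. The lower bound holds already for two ReLU layers. Thus an unknown stationary covariance costs only polylogarithmic regret. In contrast, every method that plugs a running covariance into the network can incur regret of order $Z\sqrt n$. No method can guarantee regret below $\sqrt n$ against the corresponding PCA pipeline, even when $Z$ is bounded.

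## 1 Introduction

When the relations among many time series are unknown, their covariance matrix provides a natural graph on which to process them. Cavallo, Sabbaqi and Isufi [1] built the STVNN on this principle, extending covariance neural networks [2] to streams. They update the covariance and the parameters online, and compare the result with a model that knows the covariance and is trained on all the data. For a linear filter on $N$ stationary series, their bound on the output difference after $t$ samples is of order $N\sqrt{\log N/t}$.

This comparison leaves three questions. First, what does a distribution shift cost? Second, what does it cost to learn the parameters of the nonconvex network? Both are left open in [1]. Third, is inserting the estimated covariance into the network the right way to use it? A stability bound cannot decide this, since it describes one method and accumulates to order $\sqrt n$ over $n$ rounds.

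We answer these questions in terms of prediction loss. The main idea is to let the sample covariance locate a small region of filter matrices, and to learn within that region from the forecasting errors. A covariance error $\rho$ then costs about $\rho\sqrt m$ over $m$ rounds, whereas plugging in the estimate can cost $\rho m$.

**Contributions.**

**(C1) Minimax regret.** We prove matching upper and lower bounds, up to logarithms, for deep STVNNs on arbitrary bounded streams (Theorems 1 and 2). They cover all filter orders, including the class of all Lipschitz frequency responses.

**(C2) Distribution shifts.** At fixed filter order, the same forecaster has regret $\widetilde O(S+n^{1/3}V^{2/3})$ on weakly dependent streams with $S$ regimes and covariance drift $V$ (Corollary 1). The drift rate is optimal, and it is attained in polynomial time for smooth activations (Proposition 1).

**(C3) Limits of the alternatives.** Plug-in updates lose a factor $\sqrt n$ in the cost of a shift (Proposition 2). The instability of PCA cannot be repaired by any online algorithm (Proposition 3).

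## 2 Related Works

**Covariance networks.** Finite-sample stability has been studied for static data [2], for streams [1], and for lagged covariances [3]. These works control the output of a given model under sampling noise. We study the best achievable loss, without a sampling model.

**Learning on uncertain graphs.** The work in [4] bounds the regret of linear filters on expanding graphs, and [5] identifies a filter while denoising its graph. Orthogonal statistical learning [6] makes the effect of an estimated nuisance second order under an orthogonality condition. Our forecaster has a similar effect without orthogonality or differentiability.

**Online learning.** We use the minimax theorem of [7], the specialist algorithm of [8], and the combination of a coarse cover with local learners from [9]. The rate $n^{1/3}V^{2/3}$ is known for sequences of bounded variation [10], from which we take the partition argument. Our one-layer compression lemma adapts the multilevel description-length method of Daniely and Granot [11]. Norm-based bounds for deep networks such as [12] concern balls around zero. We need a sequential bound proportional to the distance from a nonzero reference, and we obtain it from the bounded trace of the covariance.

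## 3 Problem Formulation

In round $t=1,\dots,n$, with $n\ge2$, the forecaster observes $x_t\in\mathbb R^N$, predicts $\hat y_t$, and then observes $y_t\in\mathbb R^N$. We assume only that $\|x_t\|,\|y_t\|\le1$, and set $x_t=0$ for $t\le0$. One-step forecasting is the case $y_t=x_{t+1}$.

Let $\mathcal C$ be the set of positive semidefinite matrices of trace at most one. It contains the uncentered sample covariances

$$\hat C_{s:t}=\frac1{t-s+1}\sum_{i=s}^t x_ix_i^\top,\qquad \hat C_t=\hat C_{1:t}.$$

**Definition 1 (STVNN [1]).** Fix a depth $L$, a width $F$, a memory $T$, and pointwise 1-Lipschitz activations $\sigma_l$ with $\sigma_l(0)=0$. Starting from $z^0_t=x_t$, set

$$z^l_{t,f}=\sigma_l\Big(\sum_g\sum_{s=0}^{T-1}h^l_{fgs}(C)\,z^{l-1}_{t-s,g}\Big),\qquad l=1,\dots,L.$$

Hidden layers have $F$ features. The last layer has one feature, denoted $\Phi_t(C;h)$. It depends on the window $X_t$ of the last $\tau=L(T-1)+1$ samples.

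Fix $P\ge1$. A frequency response is *admissible* if it is a polynomial of degree at most $K\ge1$ that is bounded by one and $P$-Lipschitz on $[0,1]$. For $K=\infty$ we drop the polynomial requirement. Let $\mathcal H_K$ be the set of parameters $h$ whose responses are all admissible.

For an interval $I$ of rounds starting at $s$, define

$$R_I(C,h)=\sum_{t\in I}\Big(\|\hat y_t-y_t\|^2-\|\Phi_t(C;h)-y_t\|^2\Big),$$

$$Z_I(C)=\max_{t\in I}\sqrt{t-s+1}\;\|\hat C_{s:t}-C\|_F .$$

The quantity $Z_I$ is a standardized cumulative sum (CUSUM) statistic for the covariance. For independent samples with second moment $C$, each term in the maximum has mean square at most one. For every stream, $Z_I(C)\le\sqrt{2|I|}$. The comparison with a model trained on the complete dataset is the case $I=[n]$, $C=\hat C_n$.

Throughout,

$$\kappa(m)=\min\{K^{2/3},m^{1/5}\},\qquad \ell=\log(enN).$$

The letter $c$ denotes positive constants that depend only on $L,F,T,P$ and may change between occurrences.

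## 4 A Covariance-Guided Forecaster

**Unrolled network.** Write each filter as $h(C)=\theta\,\mathrm{Id}+W$ with $\theta=h(0)$. Since $|h(\lambda)-h(0)|\le P\lambda$, the matrix $W$ belongs to the set $\mathcal B$ of symmetric matrices of nuclear norm at most $P$.

Evaluating the network takes $M$ products with such matrices, where $M$ depends only on $L,F,T$. In order of evaluation,

$$z_a=\psi_a(X,u_1,\dots,u_{a-1}),\qquad u_a=W_az_a, \tag{1}$$

and the output is $z_{M+1}$. Each $\psi_a$ depends on $\theta$, acts node by node, vanishes at zero, and is $c$-Lipschitz.

We write $\Phi(X;\theta,W)$ for this output, for arbitrary $\theta\in[-1,1]^M$ and $W\in\mathcal B^M$. By induction over the layers, every signal has norm at most $c$ and is $c$-Lipschitz in $(\theta,W)$. Tuples of matrices carry the Frobenius norm.

We also use the standard inequality

$$\|h(A)-h(B)\|_F\le P\|A-B\|_F,\qquad A,B\in\mathcal C. \tag{2}$$

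Indeed, for eigenpairs $(\lambda_i,v_i)$ of $A$ and $(\lambda'_j,v'_j)$ of $B$, the squared left side is $\sum_{ij}(h(\lambda_i)-h(\lambda'_j))^2\langle v_i,v'_j\rangle^2$.

The forecaster has two ingredients. The first says that few filters can be distinguished on a given covariance.

**Lemma 1.** *For $G\in\mathcal C$ and $m\le n$, there is a set $\mathcal N(G,m)\subset\mathcal B$ with $\log|\mathcal N(G,m)|\le c\,\kappa(m)\ell^2$ such that, for every admissible response $h$, the matrix $h(G)-h(0)\mathrm{Id}$ is within Frobenius distance $c\,\kappa(m)/\sqrt m$ of this set.*

*Proof.* See Appendix A.

The second says that a small error in the matrices can be corrected online.

**Lemma 2.** *Fix $m\le n$, $\theta\in[-1,1]^M$, $\bar W\in\mathcal B^M$ and $\rho>0$. There is a local forecaster for $m$ rounds, predicting in the unit ball, with the following property. For all windows and targets, and every path $W^1,\dots,W^m\in\mathcal B^M$ satisfying*

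$$\|W^1-\bar W\|_F+\nu\le\rho,\qquad \nu:=\sum_{t<m}\|W^{t+1}-W^t\|_F,$$

*its regret against the predictions $\Phi(X_t;\theta,W^t)$ is at most $c\rho\sqrt m\,\ell^{7/2}+cm\rho\nu$.*

*Proof.* See Appendix B.

**Definition 2 (Covariance-guided forecaster).** For every $1\le s\le t'\le n$ and $m\le n-t'+1$, create a group of local forecasters active in rounds $t',\dots,t'+m-1$. The group has one member for each

$$\bar W\in\mathcal N(\hat C_{s:t'},m)^M,\qquad \theta\in([-1,1]\cap n^{-1}\mathbb Z)^M,\qquad \rho\in(0,3P\sqrt M+1]\cap n^{-1}\mathbb Z .$$

Each group has weight $n^{-3}$, split evenly among its members upon activation. The prediction $\hat y_t$ is the weighted average of the active predictions. The weight of an active member that predicted $p$ is then multiplied by

$$\exp\big((\|\hat y_t-y_t\|^2-\|p-y_t\|^2)/8\big).$$

The forecaster is deterministic and is not itself an STVNN. It needs no knowledge of the size or location of shifts.

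## 5 Regret Analysis

### 5.1 Arbitrary streams

**Theorem 1.** *For every stream, every interval $I$, every $C\in\mathcal C$ and every $h\in\mathcal H_K$, the forecaster of Definition 2 satisfies*

$$R_I(C,h)\le c\,\ell^{9/2}\Big(\underbrace{\min\{K^{2/3},|I|^{1/5}\}}_{\text{unknown filters}}+\underbrace{Z_I(C)}_{\text{unknown covariance}}\Big). \tag{3}$$

*The same bound holds against $\Phi_t(C_t;h)$ for every path $(C_t)_{t\in I}$ in $\mathcal C$ that starts at $C$ and has Frobenius length at most $|I|^{-1/2}$.*

*Proof.* See Appendix C.

Let $\mathcal S(Z)$ be the set of streams with $y_t=x_{t+1}$ and $Z_{[n]}(\hat C_n)\le Z$.

**Theorem 2.** *Let $L,F\ge2$, with ReLU hidden layers and a linear last layer. There are absolute constants $c_0,n_0>0$ such that, if $N\ge n\ge n_0$ and $4\le Z\le\sqrt n$, every forecaster satisfies*

$$\sup_{\mathcal S(Z)}\ \sup_{h\in\mathcal H_K}R_{[n]}(\hat C_n,h)\ \ge\ c_0\big(\min\{K^{2/3},n^{1/5}\}+Z\big).$$

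*Proof.* See Appendix D.

For $N\ge n$ and $N$ polynomial in $n$, the theorems match up to a factor $c\log^{9/2}n$. We highlight three consequences.

*Size of a shift.* A covariance change of size $\Delta$ halfway through the stream contributes order $\Delta\sqrt n$ to $Z$, and hence to the minimax regret. Without any restriction on the stream, the minimax regret is $\widetilde\Theta(\sqrt n)$.

*Filter order.* A filter has $K+1$ coefficients but costs only $K^{2/3}$, because a matrix of bounded trace has few large eigenvalues. Beyond $K=n^{3/10}$, a higher order has no further cost.

*Dominant source of error.* In the output bound of [1], covariance uncertainty dominates parameter suboptimality. For optimal prediction with bounded $Z$, the covariance costs only logarithmic factors, and any polynomial cost comes from the filters.

### 5.2 Stationary, switching and drifting streams

Now let the stream be random, with $C_t=\mathbb E[x_tx_t^\top]$.

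**As. 1.** For every interval $J$, $\ \mathbb E\big\|\sum_{t\in J}(x_tx_t^\top-C_t)\big\|_F^2\le\Gamma|J|$.

This holds with $\Gamma=1$ for independent samples and with $\Gamma=2q+1$ for $q$-dependent samples.

**Corollary 1.** *Let As. 1 hold. Fix a partition of $[n]$ into $S$ segments, and let the path $(C_t)$ have total Frobenius length at most $V$ within them. Jumps between segments are unrestricted. The expected regret against $\Phi_t(C_t;h)$, with the best $h\in\mathcal H_K$ in hindsight on each segment, is at most*

$$c\,\ell^{9/2}\big(\kappa(n)+\sqrt\Gamma\big)\big(S+n^{1/3}V^{2/3}\big).$$

*For the architectures of Theorem 2 and $n^{-1/2}\le V\le n$, every forecaster has expected regret at least $c\,n^{1/3}V^{2/3}$ on some such stream with $N=S=\Gamma=1$.*

*Proof.* See Appendices C and D.

At fixed filter order, following a drifting $N\times N$ covariance through a deep network is therefore no harder, up to logarithms, than following one drifting scalar. On stationary streams satisfying As. 1, the regret is polylogarithmic.

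**Computational complexity.** Lemma 2 uses a minimax strategy, which we do not claim is efficient. For smooth networks, gradient steps on the filter matrices suffice.

**Proposition 1.** *Let $K<\infty$, let the activations have Lipschitz derivatives, and allow $c$ to depend also on $K$ and on these Lipschitz constants. There is a forecaster using $n^{c}\,\mathrm{poly}(N)$ operations for which Theorem 1 holds with the bound $c(\log n+Z_I(C)^2)\log n$. In the setting of Corollary 1, its expected regret is at most*

$$c(\log n+\Gamma)(S+n^{1/3}V^{2/3})\log n .$$

*Proof.* See Appendix C.

### 5.3 Comparison with alternatives

**Comparison with plug-in updates.** Call a forecaster *plug-in* if $\hat y_t=\Psi_t(X_t,\tilde C_t)$, where $\tilde C_t$ is a linear combination of $x_1x_1^\top,\dots,x_tx_t^\top$ and $\Psi_t$ is equivariant under node permutations. The coefficients and the map $\Psi_t$ may depend arbitrarily on the past. This includes the uncentered form of the scheme in [1], with any forgetting factor, trace normalization and parameter update.

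**Proposition 2.** *Let $N\ge3$ and $2\sqrt\tau\le Z\le\sqrt n$, with $n$ sufficiently large in terms of $\tau$. Every plug-in forecaster has regret at least $Z\sqrt n/(32\tau^2)$ on some stream in $\mathcal S(Z)$, against the single filter $(\hat C_n-\frac12\mathrm{Id})x_t$.*

*Proof.* See Appendix D.

This order is exact. By (2), inserting $\hat C_t$ into the comparator costs at most $\sum_t cZ/\sqrt t\le cZ\sqrt n$. For a shift of constant size, plug-in regret can thus be linear in $n$.

**Comparison with PCA.** A PCA pipeline applies a readout to the leading principal components. Two components and a linear readout already exhibit the difficulty.

**Proposition 3.** *Let $N\ge n\ge n_0$. Every forecaster has regret at least $\sqrt n$ on some stream in $\mathcal S(4)$ against a predictor $AU^\top x_t$, where $\|A\|\le1$ and the columns of $U$ are the two leading eigenvectors of $\hat C_n$.*

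*Proof.* See Appendix D.

If $U$ were known, this would be online regression on two features. The entire difficulty comes from not knowing the covariance. On the same streams, every STVNN class of fixed order admits polylogarithmic regret.

## 6 Conclusion

We determined the minimax regret of forecasting against STVNNs, up to logarithms. Learning the filters costs $\min\{K^{2/3},n^{1/5}\}$, and not knowing the covariance costs its CUSUM statistic. Attaining this rate requires going beyond plug-in covariance updates. Our results concern bounded data and prediction loss, and their constants may grow exponentially with depth. An efficient optimal forecaster for ReLU networks remains to be found.

## A Proof of Lemma 1

Let $\mathcal A\subset\mathcal B$ be the set of matrices $h(G)-h(0)\mathrm{Id}$ with $h$ admissible. Suppose $\mathcal A$ lies within distance $\delta\ge P/m$ of a linear space of dimension $d$. Take a maximal $3\delta$-separated subset of $\mathcal A$. It covers $\mathcal A$ to accuracy $3\delta$. Its projections onto the space are $\delta$-separated in a ball of radius $P$, so it has at most $(3m)^d$ elements. It therefore suffices to find such a space with

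$$d\le c\kappa(m)\ell,\qquad \delta\le c\kappa(m)/\sqrt m .$$

**Case $\kappa(m)=m^{1/5}$.** Put $\eta=m^{-3/10}$. Form $\tilde G$ by rounding the square root of each eigenvalue of $G$ down to a multiple of $\eta$. An eigenvalue $\lambda$ moves by at most $2\eta\sqrt\lambda$, so $\|G-\tilde G\|_F\le2\eta$.

If $\tilde G$ has $d$ distinct nonzero eigenvalues, then $\eta^2(1^2+\dots+d^2)\le1$. Hence $d\le2m^{1/5}$. Every matrix $h(\tilde G)-h(0)\mathrm{Id}$ lies in the span of the corresponding $d$ eigenprojectors. By (2), we may take $\delta=2P\eta=2P\kappa(m)/\sqrt m$.

**Case $\kappa(m)=K^{2/3}$.** The polynomial $q(\lambda)=(h(\lambda)-h(0))/\lambda$ is bounded by $P$ on $[0,1]$. V. Markov's inequality [13] gives

$$\sup_{[0,1]}|q^{(j)}|\le \frac{P(2K^2)^j}{1\cdot3\cdots(2j-1)} .$$

Take $j=\lceil\max\{2eK^{2/3},\log_2m\}\rceil$. On $[0,K^{-2/3}]$, the Taylor polynomial of $q$ at zero of degree $j-1$ has error at most

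$$\frac{P(4K^{4/3})^j}{(2j)!}\le P\Big(\frac{eK^{2/3}}j\Big)^{2j}\le \frac Pm .$$

Let $\Pi$ be the spectral projector of $G$ for this interval. At most $K^{2/3}$ eigenvalues lie outside it. Since $\|G\|_F\le1$, the set $\mathcal A$ is within $P/m$ of the span of their eigenprojectors and $G\Pi,\dots,G^j\Pi$. This space has dimension at most $K^{2/3}+j$. ∎

## B Proof of Lemma 2

We show that the deviation of the network from its reference has a short randomized description, and then convert description length into regret. A *word* is an element of a fixed prefix-free set of binary strings.

### B.1 Compressing one layer

**Lemma 3.** *Let $D\le cnN$. There is a decoder with the following property. Given $r_1,\dots,r_N\in\mathbb R^D$ with $\sum_i\|r_i\|^2\le1$, a vector $b$ with $\|b\|\le1$, and $\epsilon\in[1/n,1]$, one can draw a word of expected length at most $c\ell^3/\epsilon^2$. For every $U\in\mathbb R^{M\times D}$ and all 1-Lipschitz functions $\phi_i:\mathbb R^M\to\mathbb R$ vanishing at zero, the decoder, given the word, $U$ and $(\phi_i)$, estimates*

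$$\sum_i b_i\phi_i(Ur_i)$$

*with mean squared error at most $c\epsilon^2\|U\|_F^2$. The same holds if $b$ is given to the decoder instead of the encoder.*

*Proof.* Round the entries of $r_i$ and $b$ toward zero to multiples of $1/(nND)$. This changes the target by at most $2\|U\|_F/n$. Each entry, and each $\pi_i=\|r_i\|^2$, now takes at most $c\ell$ bits. Discard the rows with $\pi_i=0$.

Let $k_*=\lceil2\log_2n\rceil$. For $0\le k\le k_*$, let $\tilde r_{ik}$ average $2^k$ independent copies of the vector that equals $(\pi_i/r_{ij})e_j$ with probability $r_{ij}^2/\pi_i$. This vector has mean $r_i$, and

$$\mathbb E\|U(\tilde r_{ik}-r_i)\|^2\le2^{-k}\pi_i\|U\|_F^2 .$$

Put $\tilde r_{i,-1}=0$ and $d_{ik}=\phi_i(U\tilde r_{ik})-\phi_i(U\tilde r_{i,k-1})$. Then $\mathbb E d_{ik}^2\le6\cdot2^{-k}\pi_i\|U\|_F^2$.

Let $B=\lceil(k_*+1)/\epsilon^2\rceil$. Keep each pair $(i,k)$ independently with probability $q_{ik}=\min\{1,B\pi_i2^{-k}\}$. The word records $B$. For each kept pair it also records $i,k,\pi_i,b_i$ and the samples $(j,r_{ij})$ defining $\tilde r_{ik}$ and $\tilde r_{i,k-1}$. Its expected length is at most

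$$c\ell\Big(1+\sum_{i,k}q_{ik}2^k\Big)\le c\ell B(k_*+1)\le c\ell^3/\epsilon^2 .$$

The decoder returns $\sum_{\text{kept}}b_id_{ik}/q_{ik}$. Conditionally on all the $\tilde r_{ik}$, its mean is $\sum_ib_i\phi_i(U\tilde r_{ik_*})$. By Cauchy–Schwarz, this is within mean square $2^{-k_*}\|U\|_F^2$ of the rounded target. The expected conditional variance is at most

$$\sum_{q_{ik}<1}\frac{b_i^2\,\mathbb Ed_{ik}^2}{q_{ik}}\le\frac{6(k_*+1)}B\|U\|_F^2\le6\epsilon^2\|U\|_F^2 .$$

The sampling does not use $b$, which proves the last assertion. ∎

### B.2 Compressing the network

**A surrogate.** Let $\bar z_a,\bar u_a$ be the signals in (1) at $\bar W$. For a path as in Lemma 2, put $E^t=W^t-\bar W$. Define a surrogate network by replacing the products in (1) with

$$u_a=\bar u_a+E^t_a\bar z_a+W^1_a(z_a-\bar z_a). \tag{4}$$

The true network at $W^t$ obeys (4) with $W^t_a$ in place of $W^1_a$. By induction on $a$, both networks satisfy $\|z_a\|\le c$ and $\|z_a-\bar z_a\|\le c\rho$. Since $\|W^t-W^1\|_F\le\nu$, another induction shows that their outputs differ by at most $c\rho\nu$. Their total losses thus differ by at most $cm\rho\nu$, and it suffices to compete with the surrogate.

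A *query* is a triple $\omega=(t,X,g)$ consisting of a round, a window, and a vector with $\|g\|\le1$. For the surrogate of a path $W$, set

$$f_W(\omega)=\rho^{-1}\langle g,z_{M+1}-\bar z_{M+1}\rangle .$$

**Claim.** *For each $\epsilon\in[1/n,1]$ there is a decoder such that every path $W$ has a random word of expected length at most $c\ell^3/\epsilon^2$, from which $f_W(\omega)$ is decoded at each query with mean squared error at most $c\ell^2\epsilon^2$.*

**Separating the path from the query.** We use the dyadic decomposition of partial sums, as in [14]. Set $E^0=0$. For a dyadic interval $J\subset[m]$, let $\Delta^J=\sum_{t\in J}(E^t-E^{t-1})$. At each scale the norms of these tuples sum to at most $\rho$, so

$$\sum_J\|\Delta^J\|_F^2\le c\ell\rho^2 .$$

Moreover, $E^t=\sum_{J\in\mathcal D(t)}\Delta^J$, where $\mathcal D(t)$ is the partition of $[t]$ into at most $c\ell$ dyadic intervals.

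Diagonalize $W^1_a=\sum_j\lambda_{aj}v_{aj}v_{aj}^\top$ and put $s_{aj}=\rho^{-1}\langle v_{aj},z_a-\bar z_a\rangle$. Then $\|s_a\|\le c$, and (4) becomes

$$\frac{u_a-\bar u_a}\rho=\sum_{J\in\mathcal D(t)}\frac{\Delta^J_a}{\rho\sqrt\ell}\,\big(\sqrt\ell\,\bar z_a\big)+\sum_j\lambda_{aj}v_{aj}\,s_{aj}. \tag{5}$$

Let $r_i$ list the $i$-th rows of all matrices $\Delta^J_a/(\rho\sqrt\ell)$ and the $i$-th entries of all vectors $\lambda_{aj}v_{aj}$. These vectors depend only on the path, have dimension at most $cnN$, and satisfy $\sum_i\|r_i\|^2\le c$.

The $i$-th entries of (5), for $a=1,\dots,M$, form a vector $U(s)r_i$. The matrix $U(s)$ is determined by $s$ and the query, and

$$\|U(s)\|_F^2\le c\ell^2+\|s\|^2. \tag{6}$$

Because $\psi_a$ acts node by node,

$$\rho^{-1}(z_a-\bar z_a)=\zeta_a(s):=\big(\phi_{ai}(U(s)r_i)\big)_{i\le N}.$$

Here $\phi_{ai}(\xi)$ is $\rho^{-1}$ times the change in $\psi_a$ at node $i$ when the reference products at that node move by $\rho\xi$. It is determined by the query, is $c$-Lipschitz, and vanishes at zero. The map $\zeta_a$ depends only on $s_1,\dots,s_{a-1}$. By orthonormality of the eigenvectors, for any $\tilde s$,

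$$\|\zeta_a(\tilde s)\|\le c\|U(\tilde s)\|_F,\qquad \|\zeta_a(\tilde s)-\zeta_a(s)\|^2\le c\sum_{b<a}\sum_j\lambda_{bj}^2(\tilde s_{bj}-s_{bj})^2. \tag{7}$$

**Encoding.** Retain the pairs $(a,j)$ with $|\lambda_{aj}|\ge P\epsilon$, and put $\epsilon_{aj}=\epsilon\sqrt{P/|\lambda_{aj}|}\in[\epsilon,\sqrt\epsilon]$. For each $a$, the nuclear norm bound gives, over retained indices,

$$\sum_j\epsilon_{aj}^{-2}\le\epsilon^{-2},\qquad\sum_j\epsilon_{aj}^2\le1,\qquad\sum_j\lambda_{aj}^2\epsilon_{aj}^2\le P^2\epsilon^2. \tag{8}$$

For each retained pair, record $(a,j)$ and an independent word from Lemma 3, rescaled by constants, with $b=v_{aj}$ and accuracy $\epsilon_{aj}$. Add an independent word at accuracy $\epsilon$ for which the decoder will supply $b=g$. By (8), the expected total length is at most $c\ell^3/\epsilon^2$.

**Decoding.** Start from $\tilde s=0$. For $a=1,\dots,M$ in order, set all retained $\tilde s_{aj}$ to the decoded estimates of $\langle v_{aj},\zeta_a(\tilde s)\rangle$. The words used at stage $a$ are independent of the current $\tilde s$, so Lemma 3 applies conditionally.

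By (6)–(8) and induction, $\mathbb E\|\tilde s\|^2\le c\ell^2$ at every stage. Let $e_a=\mathbb E\sum_j\lambda_{aj}^2(\tilde s_{aj}-s_{aj})^2$. Separating the new decoding error, the inherited error, and the discarded indices gives

$$e_a\le c\ell^2\epsilon^2+c\sum_{b<a}e_b+P^2\epsilon^2\|s_a\|^2 .$$

Hence $e_a\le c\ell^2\epsilon^2$ for all $a$. Finally, decode $\langle g,\zeta_{M+1}(\tilde s)\rangle$ from the last word. Lemma 3 and (7) prove the claim.

### B.3 From compression to regret

We use the following form of [7, Theorem 7]. If $f_W(\omega)$ is continuous on a product of compact metric spaces, there is a strategy choosing a distribution $q_t$ from $\omega_1,\dots,\omega_{t-1}$ such that, for all sequences,

$$\sum_{t\le m}\mathbb E_{W\sim q_t}f_W(\omega_t)-\min_W\sum_{t\le m}f_W(\omega_t)\le2\mathfrak R+1. \tag{9}$$

Here $\mathfrak R$ is the supremum of $\mathbb E\sup_W\sum_t\varepsilon_tf_W(\omega_t)$ over all choices of $\omega_t$ as functions of $\varepsilon_1,\dots,\varepsilon_{t-1}$, where the $\varepsilon_t$ are independent uniform signs. Our sets of paths and queries satisfy these hypotheses.

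To bound $\mathfrak R$, apply the claim with $\epsilon=2^{-k}$ for $0\le k\le k_1=\lfloor\log_2n\rfloor$. Write $F_k$ for the decoded function and put $F_{-1}=0$. A pair of words at levels $k-1$ and $k$, of total length $\Lambda$, determines $d=F_k-F_{k-1}$. For $\mu_k>0$, define

$$Y_k=\sup_{\text{pairs}}\Big[\sum_t\varepsilon_td(\omega_t)-\frac{\mu_k}2\sum_td(\omega_t)^2-\frac\Lambda{\mu_k}\Big].$$

For each fixed pair, $\cosh x\le e^{x^2/2}$ shows that the exponential of $\mu_k$ times the bracket has expectation at most $e^{-\Lambda}$. Kraft's inequality then gives $\mathbb Ee^{\mu_kY_k}\le1$, so $\mathbb EY_k\le0$.

Now fix the signs and a path $W$. Telescope over $k$ and average over the random words of $W$. This yields

$$\sum_t\varepsilon_tf_W(\omega_t)\le\sum_{k\le k_1}\Big(Y_k+c\mu_km\ell^24^{-k}+\frac{c\ell^34^k}{\mu_k}\Big)+cm\ell\,2^{-k_1}.$$

The right side does not depend on $W$. Taking $\mu_k=4^k\sqrt{\ell/m}$ gives $\mathfrak R\le c\sqrt m\,\ell^{7/2}$.

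Let $\Phi^\circ_{W,t}$ be the surrogate output and put $p_t=\mathbb E_{W\sim q_t}\Phi^\circ_{W,t}$. After seeing $y_t$, give the strategy the query $\omega_t=(t,X_t,(p_t-y_t)/c_1)$, where the constant $c_1$ bounds $\|p_t-y_t\|$. By convexity,

$$\|p_t-y_t\|^2-\|\Phi^\circ_{W,t}-y_t\|^2\le2c_1\rho\big(\mathbb E_{W'\sim q_t}f_{W'}(\omega_t)-f_W(\omega_t)\big).$$

Sum over $t$ and apply (9). The local forecaster outputs the projection of $p_t$ onto the unit ball, which cannot increase its loss. ∎

## C Proofs of the Upper Bounds

**Theorem 1.** For $\|y\|\le1$, the function $p\mapsto e^{-\|p-y\|^2/8}$ is concave on the unit ball. By Jensen's inequality, the total weight in Definition 2 never increases, so it stays at most one. The regret against a member over its active rounds is therefore at most eight times the logarithm of its inverse initial weight. By Lemma 1, this is at most $c\kappa(m)\ell^2$.

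Let $I$ start at $s$. Split it into consecutive blocks starting at $t_j=s+2^j-1$, of lengths $m_j\le2^j$. Put

$$G_j=\hat C_{s:t_j},\qquad Z_j=2^{j/2}\|G_j-C\|_F\le Z_I(C).$$

On block $j$, the comparator has matrices $W^t_a=h_a(C_t)-h_a(0)\mathrm{Id}$, where $h_a$ is the response used in product $a$. By (2), their path has length $\nu\le P\sqrt{M/m_j}$.

Also $\|C_{t_j}-G_j\|_F\le(1+Z_j)/\sqrt{m_j}$. By (2) and Lemma 1, the group $(s,t_j,m_j)$ has a member satisfying the hypothesis of Lemma 2 for this path, with

$$\rho\le c\,(\kappa(m_j)+Z_j)/\sqrt{m_j}.$$

We choose its $\theta_a$ within $1/n$ of $h_a(0)$, which changes the total loss by at most $c$. Since $m_j\rho\nu\le c\rho\sqrt{m_j}$, summing over blocks gives

$$R_I\le c\,\ell^{7/2}\sum_j\big(\kappa(|I|)+Z_j\big). \tag{10}$$

There are at most $c\ell$ blocks, which proves (3). ∎

**Corollary 1, upper bound.** Cut each segment greedily into maximal intervals $I$ on which the path has length at most $|I|^{-1/2}$. If $I$ is not last in its segment, its extension $I^+$ by one round has path length $V_I$ with $V_I^{2/3}|I^+|^{1/3}>1$.

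We have $\sum_IV_I\le V$ and $\sum_I|I^+|\le2n$. By Hölder's inequality, there are at most $S+(2n)^{1/3}V^{2/3}$ intervals. On each one, take $C$ to be the covariance in its first round. As. 1 gives $(\mathbb EZ_j^2)^{1/2}\le\sqrt\Gamma+1$. Take expectations in (10), which holds simultaneously for all $h$, and sum over the intervals. ∎

**Proposition 1.** Replace $\mathcal N(G,m)$ by a grid of accuracy $1/n$ in the Frobenius ball of radius $P$ in $\mathrm{span}\{G,\dots,G^K\}$. It has at most $n^c$ points. As the local forecaster, run projected gradient descent with step $\rho/\sqrt m$ in the Frobenius ball of radius $\rho$ around $\bar W$. Project its predictions onto the unit ball.

On this ball, the loss $W\mapsto\|\Phi(X_t;\theta,W)-y_t\|^2$ has a gradient that is bounded by $c$ and $c$-Lipschitz. This follows from the chain rule, because the Jacobian of a pointwise activation changes in operator norm by at most $c\|z-z'\|_\infty\le c\|z-z'\|$. Linearizing the loss thus costs at most $c\rho^2$ per round.

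By [15, Theorem 2], gradient descent with step $\eta$ has linearized regret at most $c(\rho^2/\eta+\rho\nu/\eta+\eta m)$ against paths of length $\nu$ in the ball. The local regret is therefore at most $c(\rho\sqrt m+m\rho^2)$.

In the proof of Theorem 1 we may now take $\rho\le c(1+Z_j)/\sqrt{m_j}$. Inequality (10) becomes $R_I\le c\sum_j(\log n+Z_j^2)$, and both bounds follow as before. There are at most $n^c$ members in total, which gives the running time. ∎

## D Proofs of the Lower Bounds

Except in D.5, set $x_{n+1}=0$. Define the *gain* of predictions $p_t$ as

$$\sum_{t\le n}\big(2\langle p_t,x_{t+1}\rangle-\|p_t\|^2\big).$$

Regret is the comparator's gain minus the forecaster's gain. In a round where $x_{t+1}$ has conditional mean zero, every forecaster has nonpositive expected gain. We construct random streams, and a lower bound on expected regret then holds for some realization. All signs are independent and uniform unless stated otherwise.

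The architectures of Theorem 2 can pass the features $\mathrm{ReLU}(x_t)$ and $\mathrm{ReLU}(-x_t)$ to the last layer using constant responses. They can therefore compute $h(C)x_t$ for every admissible $h$. They can also compute $C|x_t|$, where the absolute value is entrywise. Theorem 2 follows by taking the larger of the bounds in D.1 and D.2.

### D.1 Cost of the covariance

Choose $k\in[Z\sqrt n/16,\,Z\sqrt n/8]$ such that $n-k=2m$ is even. Let $v=(e_{m+1}-e_{m+2})/\sqrt2$. For $j\le m$, set

$$x_{2j-1}=\pm e_j,\qquad x_{2j}=\varepsilon_jv .$$

The last $k$ samples are $\pm u$, where

$$u=\frac{v+w}{\sqrt2},\qquad w=\frac1{\sqrt m}\sum_j\varepsilon_je_j .$$

Every sample has conditional mean zero. With $\Pi=\sum_{j\le m}e_je_j^\top$,

$$C:=\hat C_n=\tfrac1n\big(\Pi+mvv^\top+kuu^\top\big).$$

For $t\le2m$, the partial sum of $x_sx_s^\top-\frac12vv^\top$ has Frobenius norm at most $\frac32\sqrt t$. Each later term has norm at most one, and there are $(t-2m)_+\le kt/n$ of them up to time $t$. Thus $\|\hat C_t-\frac12vv^\top\|_F\le\frac3{2\sqrt t}+\frac kn$, and

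$$Z_{[n]}(C)\le3+2k/\sqrt n\le Z. \tag{11}$$

Consider the comparator $C|x_t|$.

- In round $2j-1$ it predicts $\frac1ne_j+\frac{k\varepsilon_j}{n\sqrt{2m}}u$. The total gain over these rounds is at least $k\sqrt m/n-1/n-k^2/n^2$.
- In round $2j$ it predicts $C|v|=0$.
- In the last $k$ rounds it predicts $\frac{|w|}{\sqrt2\,n}+\frac k{2mn}\big(\sum_j\varepsilon_j\big)u$. This is independent of the signs in those rounds, so the total expected gain there is at least $-1/n-k^2/n^2$.

Since $m\ge n/4$ and $k\le n/8$, the expected regret is at least $k/(4\sqrt n)\ge Z/64$ for large $n$.

### D.2 Cost of the filters

If $K<8$, then $\kappa(n)\le4\le Z$ and D.1 suffices. Otherwise put

$$d=\big\lfloor\min\{(K/8)^{2/3},n^{1/5}\}\big\rfloor,\qquad Q=\lceil8d^{3/2}\rceil\le K .$$

For $i\le d$, let $\vartheta_i=2\pi(d+i)/Q$ and $\lambda_i=\sin^2(\vartheta_i/2)$. Then $c/d\le\lambda_i\le\pi^2/(16d)$ and $\sin\vartheta_i\asymp d^{-1/2}$. All constants in this subsection are absolute.

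**The stream.** Repeat the cycle

$$\pm a_1e_1,\ \pm a_1e_1,\ \dots,\ \pm a_de_d,\ \pm a_de_d$$

$r=\lfloor n/(2d)\rfloor$ times with fresh signs, and pad with zeros. Take $a_i^2=n\lambda_i/(2r)$, which lies in $[c,1]$ for large $n$. Then $C:=\hat C_n=\mathrm{diag}(\lambda_1,\dots,\lambda_d,0,\dots,0)$.

The number of visits to node $i\le d$ by time $t$ differs from $2rt/n$ by at most four. Hence $t\|\hat C_t-C\|_F\le4\sqrt d\le4\sqrt t$ for $t\ge d$. For $t<d$, the same quantity is at most $\sqrt{2t}+t/\sqrt d\le4\sqrt t$. The stream therefore belongs to $\mathcal S(4)$.

**The filter.** Let $B_i=\sum_tx_{t,i}x_{t+1,i}$. It equals $a_i^2$ times a sum of at least $r$ independent signs, so Khintchine's inequality gives $\mathbb E|B_i|\ge c\sqrt{n/d}$.

The Fejér kernel

$$F_Q(\vartheta)=\Big(\frac{\sin(Q\vartheta/2)}{Q\sin(\vartheta/2)}\Big)^2$$

is a trigonometric polynomial of degree $Q-1$. It equals one at zero, and its $Q$ translates by multiples of $2\pi/Q$ sum to one. Thus

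$$g(\vartheta)=\sum_i\mathrm{sign}(B_i)\big[F_Q(\vartheta-\vartheta_i)-F_Q(\vartheta+\vartheta_i)\big]$$

is odd, is bounded by one, and satisfies $g(\vartheta_i)=\mathrm{sign}(B_i)$. Define $h$ by

$$h\big(\sin^2(\vartheta/2)\big)=\beta\,g(\vartheta)\sin\vartheta .$$

The right side is an even trigonometric polynomial of degree at most $Q$, so $h$ is a polynomial of degree at most $Q$.

Bernstein's inequality [13] gives $|g'|\le Q$. As $g(0)=g(\pi)=0$, it also gives $|g(\vartheta)\cot\vartheta|\le Q$. Hence

$$|h'|=2\beta\,|g'+g\cot\vartheta|\le4Q\beta,$$

and $h$ is admissible when $0\le4Q\beta\le1$.

The expected gain of $h(C)x_t$ is at least

$$2\beta\sum_i\mathbb E|B_i|\sin\vartheta_i-n\beta^2\max_i\sin^2\vartheta_i\ \ge\ c_1\beta\sqrt n-c_2n\beta^2/d .$$

Take $\beta=c_3d/\sqrt n$ with $c_3$ small. Then $4Q\beta\le36c_3d^{5/2}/\sqrt n\le1$, and the expected regret is at least $cd\ge c\kappa(n)$. This completes the proof of Theorem 2. ∎

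### D.3 Proof of Proposition 2

Let $v=(e_1-e_2)/\sqrt2$. Choose $k\in[Z\sqrt n/(4\tau),\,Z\sqrt n/(2\tau)]$ such that $n-k=2\tau r$ for an integer $r$.

The stream has $r$ periods, each consisting of $\tau$ samples $\pm e_3$ followed by $\tau$ samples $\pm v$. The first $v$-sample of a period copies the sign of the preceding sample. Call the round in which it is predicted *special*. The last $k$ samples are $\pm(e_3+v)/\sqrt2$. Then

$$\hat C_n=\tfrac12(e_3e_3^\top+vv^\top)+\delta(e_3v^\top+ve_3^\top),\qquad\delta=\frac k{2n}\le\frac1{4\tau}.$$

An incomplete period contributes at most $\min\{t,\tau\}/t$ to $\|\hat C_t-\hat C_n\|_F$, and the cross term contributes at most $k/n$. Hence $Z_{[n]}(\hat C_n)\le\sqrt\tau+k/\sqrt n\le Z$.

In a special round, the window and every past matrix $x_sx_s^\top$ are invariant under swapping nodes 1 and 2. A plug-in prediction is therefore invariant too, so it is orthogonal to $v$ and has nonpositive gain. In every other round the target has conditional mean zero.

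The comparator's predictions all have norm $\delta$, and their inner product with the target is $\delta$ in special rounds. Since $r\ge n/(4\tau)$, its expected gain is

$$2\delta r-n\delta^2\ge\frac k{8\tau}\ge\frac{Z\sqrt n}{32\tau^2}.\qquad∎$$

### D.4 Proof of Proposition 3

Use the stream of D.1 with $k\in\{1,2\}$ and with $w=m^{-1/2}\sum_j\varepsilon_jx_{2j-1}$. The first inequality in (11) is unchanged, so the stream lies in $\mathcal S(4)$ for large $n$.

The space $\mathrm{span}\{v,w\}$ is invariant under $n\hat C_n$, which acts on it as $\mathrm{Id}+(m-1)vv^\top+kuu^\top$. Both eigenvalues there exceed one, and all others are zero or one. This space is therefore the leading principal subspace.

The readout $A=vw^\top U$ predicts $v\langle w,x_t\rangle$. It gains $2\sqrt m-1$ in the first $2m$ rounds and loses at most six in the others. For large $n$, the expected regret is at least $2\sqrt m-7\ge\sqrt n$. ∎

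### D.5 Lower bound in Corollary 1

Let $m=\lceil(n/V)^{2/3}\rceil$ and $\delta=1/(40\sqrt m)$. Let $\theta_t\in\{\pm\delta\}$ be constant on consecutive blocks of length $m$, with $\theta_{n+1}=\theta_n$. Its variation is at most $2\delta n/m\le V$. Starting from $x_0=0$, generate $x_t\in\{-1,0,1\}$ by

$$\Pr(x_{t+1}=\pm1\mid x_1,\dots,x_t)=\tfrac12\big(\tfrac12+\theta_{t+1}\pm\theta_tx_t\big).$$

The squares $x_t^2$ are independent, so As. 1 holds with $\Gamma=1$. Also $C_t=\frac12+\theta_t$, so the filter $(C_t-\frac12)x_t$ is the conditional mean of $x_{t+1}$. The expected regret against it is $\sum_t\mathbb E(\hat y_t-\theta_tx_t)^2$.

Flipping the sign of one block affects at most $m+1$ transitions. Every transition probability is at least $1/5$ and changes by at most $2\delta$. The relative entropy between the two laws is thus at most $60(m+1)\delta^2$. By Pinsker's inequality, their total variation distance is at most $1/4$.

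For $t$ in that block, $x_t\ne0$ with probability at least $1/2$ under the positive sign. The two laws therefore share mass at least $1/4$ on this event, where $(\hat y_t-\delta x_t)^2+(\hat y_t+\delta x_t)^2\ge2\delta^2$. Averaging over all sign patterns shows that one of them has expected regret at least $n\delta^2/4\ge c\,n^{1/3}V^{2/3}$. ∎
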